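# Global convergence of gradient descent for phase retrieval with arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the injective frames whose phase retrieval loss has a benign landscape for every data vector: their fourth moment tensor is that of a mixture of two centered complex Gaussians. For every other injective frame, the summed intensities of two suitable signals trap gradient descent. In particular, at least $n^2$ measurements are needed, and Gaussian frames fail almost surely at every sample size $m\ge 4n-4$.

## 1 Introduction

Let $a_1,\dots,a_m\in\mathbb C^n$ be known vectors and let $y\in\mathbb R^m$ be observed intensities. The least squares approach to phase retrieval minimizes
$$f_y(x):=\sum_{l=1}^m\big(|a_l^*x|^2-y_l\big)^2,\qquad x\in\mathbb C^n.\tag{1.1}$$
Most of what is known about the landscape of $f_y$ concerns exact data $y_l=|a_l^*x^\natural|^2$. For Gaussian vectors and a fixed signal, $O(n\log n)$ samples rule out spurious local minima (Cai et al., 2023; McRae, 2025), improving on Sun et al. (2018). Fougereux, Josz and Li (2024) give a deterministic criterion. If the fourth moment tensor of the $a_l$ is close to the Gaussian one, then the landscape is benign for every $x^\natural$, and gradient descent finds a global minimum from almost every initial point.

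Their criterion does not involve $y$, and their proof that gradient trajectories are bounded allows any $y\in\mathbb R^m$. Exactness of the data enters only in the landscape analysis. This suggests a question:

*Which fourth moment tensors make gradient descent globally convergent for all data?*

Data may be inexact because of noise, or because the source is only partially coherent, so that the intensities of several signals add up (Thibault and Menzel, 2013).

An exactly Gaussian tensor works, since (1.1) then reduces to an eigenvalue problem. One might expect this to be the only case, or else expect all nearby tensors to work. We show that both expectations are wrong. Among injective frames, the admissible tensors are exactly those of mixtures of **two** centered Gaussians with arbitrary positive definite covariances. Moreover, it suffices to test data produced by two signals. The main work is the proof of necessity, which uses no genericity assumption and no condition on $m$.

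## 2 Problem formulation and related work

We fix the terminology and then compare our question with earlier results.

**Notation.** Throughout, $n\ge2$. Gradients and Hessians of $f_y$ are taken on $\mathbb C^n\cong\mathbb R^{2n}$. Products, conjugates, moduli and real parts of vectors in $\mathbb C^m$ are entrywise, and $\sum w$ is the sum of the entries of $w$. For real vectors, $r\cdot r':=\sum rr'$. The Euclidean norm is $\|\cdot\|$.

### 2.1 Problem formulation

The frame $(a_l)$ is *injective* if $|a_l^*x|=|a_l^*z|$ for all $l$ implies $z=e^{i\theta}x$ for some $\theta$. Almost every frame with $m\ge4n-4$ is injective (Conca et al., 2015).

The function $f_y$ is *benign* if every critical point is a global minimizer or a strict saddle, meaning that the Hessian has a negative eigenvalue. A *trap* is a point $x$ that is not a global minimizer and satisfies $f_y(z)>f_y(x)$ for all nearby $z$ outside the orbit $\{e^{i\theta}x\}$. A data vector is *two-mode* if
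$$y_l=|a_l^*z_1|^2+|a_l^*z_2|^2,\qquad l=1,\dots,m,$$
for some $z_1,z_2\in\mathbb C^n$. Gradient descent is the iteration
$$x_{k+1}=x_k-\alpha_k\nabla f_y(x_k).\tag{2.1}$$

### 2.2 Related work

The results in Table 1 give sufficient conditions for a benign landscape. McRae (2025) also treats noise, through bounds on the estimation error of second-order critical points of an overparametrized loss. Such bounds do not decide whether these points minimize the loss.

| Work | Measurements | Data | Condition |
|---|---|---|---|
| Sun et al. (2018) | Gaussian, $m\gtrsim n\log^3n$ | exact, fixed signal | sufficient |
| Cai et al. (2023); McRae (2025) | Gaussian, $m\gtrsim n\log n$ | exact, fixed signal | sufficient |
| Fougereux et al. (2024) | nearly Gaussian tensor | exact, all signals | sufficient |
| Arjevani et al. (2025) | real, Gaussian moments | arbitrary target matrix | sufficient |
| This paper | mixture of two Gaussian tensors | all $y\in\mathbb R^m$ | necessary and sufficient |

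*Table 1: Landscape results for the quartic loss.*

With arbitrary data, (1.1) is a rank-one approximation problem in a non-Frobenius seminorm, and the closest work comes from that subject. Trager et al. (2020) give examples in which changing the Frobenius norm creates additional local minima. Arjevani et al. (2025) prove an Eckart–Young theorem for the real Gaussian norm and show that other norms can have exponentially more critical points. Kozhasov et al. (2023) prove that the Frobenius norm minimizes the number of complex critical points for matrices. Asking about all distance functions to a set at once goes back to the spherical two-piece property of Banchoff (1970), which constrains maxima as well as minima. To our knowledge, the frames that are benign for all data have not been characterized before.

## 3 Main results

Define the fourth moment tensor and its quartic form by
$$\mathsf T:=\sum_l a_l\otimes a_l\otimes\bar a_l\otimes\bar a_l,\qquad p(x):=\sum_l|a_l^*x|^4 .$$
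They determine each other by polarization. The tensor $\mathsf T$ is, up to scaling, the phase-invariant part of the real tensor of Fougereux et al. (2024). For $B\succ0$, let
$$\mathsf S_B:=\mathbb E[g\otimes g\otimes\bar g\otimes\bar g],\qquad g\sim\mathcal{CN}(0,B).$$
Its quartic form is $2(x^*Bx)^2$.

**Theorem 3.1.** *For an injective frame, the following are equivalent.*

- *(a) $f_y$ is benign for every $y\in\mathbb R^m$.*
- *(b) $f_y$ has no trap for any two-mode $y$.*
- *(c) $\mathsf T=\frac12(\mathsf S_{B_1}+\mathsf S_{B_2})$ for some $B_1,B_2\succ0$, that is, $p(x)=(x^*B_1x)^2+(x^*B_2x)^2$.*

The proof is in Sections 3.1 and 3.2. The idea is to examine the complex plane on which the measurements are worst conditioned. Unless $p$ is a square, this plane yields either a trap or a circle of local minimizers. If no perturbation of the data breaks the circle into two wells, then $p$ must factor on all of $\mathbb C^n$.

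**Theorem 3.2.** *Consider an injective frame.*

1. *Suppose that (c) holds. For every $y\in\mathbb R^m$ and almost every $x_0$, there is $\bar\alpha>0$ such that (2.1) converges to a global minimizer whenever $\alpha_k\in(0,\bar\alpha]$ and $\sum_k\alpha_k=\infty$.*
2. *Suppose that (c) fails. There are a two-mode $y$, a nonempty open set $U$ and $\bar\alpha>0$ such that $\inf_kf_y(x_k)>\min f_y$ whenever $x_0\in U$ and $\alpha_k\in(0,\bar\alpha]$.*

**Corollary 3.3.** *An injective frame satisfying (b) has $m\ge n^2$, and the least possible $m$ is $(1+o(1))n^2$. For each $m\ge4n-4$, almost every frame has a trap for some two-mode data.*

The proof of Corollary 3.3 is in Appendix A.1.3. For large $m$, the frames meeting the criterion of Fougereux et al. (2024) contain an open set. Hence no positive tolerance in that criterion extends it to all data, and two signals cannot be replaced by one in (b).

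### 3.1 Equivalent formulation of the criterion

Positivity of $B_1$ and $B_2$ need not be checked.

**Proposition 3.4.** *For an injective frame, (c) holds if and only if $p=q_1^2+q_2^2$ for some Hermitian forms $q_1,q_2$. For any frame, (c) implies that $X\mapsto(a_l^*Xa_l)_l$ is injective on Hermitian matrices.*

**Proposition 3.5.** *Condition (c) implies (a).*

The proofs are in Appendix A.1. Proposition 3.5 is a hidden convexity argument of a familiar kind; compare Beck and Eldar (2006) and Boumal et al. (2016). Clearly (a) implies (b). It remains to show that (b) forces $p$ to be a sum of two squares of Hermitian forms.

### 3.2 Landscape results

Here and in Appendix A.2, the frame is injective and we identify $x$ with $(a_l^*x)_l$. Thus $\mathbb C^n$ becomes a subspace $E\subset\mathbb C^m$, with $p(x)=\sum|x|^4$ and $f_y(x)=\||x|^2-y\|^2$. We have
$$f_y(x+w)=f_y(x)+4(|x|^2-y)\cdot\operatorname{Re}(\bar xw)+H(w)+O(\|w\|^3),$$
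where
$$H(w):=4\|\operatorname{Re}(\bar xw)\|^2+2(|x|^2-y)\cdot|w|^2 .\tag{3.1}$$

The *Stokes vectors* $s_j=s_j(u,v)\in\mathbb R^m$ of a pair $u,v\in E$ are
$$s_0=|u|^2+|v|^2,\qquad s_1+is_2=2\bar uv,\qquad s_3=|u|^2-|v|^2 .$$
Put $g_j:=\|s_j\|^2$. Since $s_0^2=s_1^2+s_2^2+s_3^2$, we have $g_0=g_1+g_2+g_3$. We call the pair *principal* if the $s_j$ are pairwise orthogonal and $0<g_1\le g_2\le g_3$. The next statement is a version of the Lorentz normal form used for two qubits by Verstraete et al. (2001).

**Proposition 3.6.** *Every linearly independent pair can be made principal by a change of basis in $SL_2(\mathbb C)$. The resulting ratio $g_1/g_0$ depends only on the complex plane spanned by the pair, and does so continuously.*

By compactness of the Grassmannian, some plane $\Lambda\subset E$ minimizes $g_1/g_0$. Let $\kappa\in(0,1/3]$ be the minimum. From now on, $(u,v)$ is a principal basis of $\Lambda$, scaled so that $g_0=2$ and $g_1=2\kappa$. Define
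$$P(x,z):=\sum s_0x\bar z,\qquad P(x):=P(x,x),\qquad D(x,z):=P(x)P(z)-|P(x,z)|^2 .$$
The form $P$ is positive definite on $E$. Indeed, $P(x)=0$ gives $\bar ux=0$, so $|u+x|=|u-x|$. Injectivity then makes $x$ a multiple of $u$, and hence $x=0$. The pair $(u,v)$ is $P$-orthonormal. Let $F$ be the $P$-orthogonal complement of $\Lambda$ in $E$, and let
$$W:=\{\operatorname{Re}(\bar uh+\bar vk):h,k\in F\},\qquad y_0:=(1+\kappa)s_0 .$$

Minimality of $\Lambda$ gives an inequality on the whole space.

**Proposition 3.7.** *For all $x,z\in E$,*
$$2\|\operatorname{Re}(\bar xz)\|^2\ge\kappa D(x,z).\tag{3.2}$$
*If a basis $(x,z)$ of $\Lambda$ attains equality, as $(u,v)$ does, then $\operatorname{Re}(\bar xz)\perp W$, and $\bar xk+z\bar h\ne0$ for all nonzero $(h,k)\in F^2$.*

Two applications of (3.2) control the Hessian in the directions that leave $\Lambda$.

**Proposition 3.8.** *The point $u+v$ is critical for $f_{y_0}$. At this point, for $w=c(u+v)+\lambda(u-v)+h$ with $c,\lambda\in\mathbb C$ and $h\in F$, we have $H(w)\ge2\kappa P(h)$. If $h=0$, then*
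$$\tfrac14H(w)=(g_0+g_1)(\operatorname{Re}c)^2+(g_3-g_1)(\operatorname{Re}\lambda)^2+(g_2-g_1)(\operatorname{Im}\lambda)^2 .$$

**Proposition 3.9.** *If $g_1<g_2$, then (b) fails. If $g_1=g_3$, then $p$ is the square of a Hermitian form.*

In Propositions 3.10–3.13, we assume (b) and $g_1=g_2<g_3$. Every pair $(e^{-i\theta}u,e^{i\theta}v)$ is then principal, with the same $s_0$, $P$, $F$ and $W$. So every point
$$x_\theta:=e^{-i\theta}u+e^{i\theta}v$$
is critical for $f_{y_0}$. We perturb the data within the family
$$y(b,h,k):=(1+\kappa)s_0(u+h,v+k)+\sum_{j=0}^3b_js_j(u+h,v+k),\tag{3.3}$$
where $b\in\mathbb R^4$ and $h,k\in F$. For small $b$, this is a positive definite Hermitian form in $(u+h,v+k)$, so it is two-mode. For parameters $(u',v',b,h,k)$ near $(u,v,0,0,0)$, define the reduced loss
$$\phi(\theta):=\min_\nu f_{y(b,h,k)}\big(e^{-i\theta}(1+\nu_1)u'+e^{i\theta}(1+\nu_2)v'+\nu_3\big),\tag{3.4}$$
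where $\nu$ ranges over a fixed small closed ball about $0$ in $\mathbb R\times\mathbb R\times F$.

**Proposition 3.10.** *For parameters near $(u,v,0,0,0)$, the function $\phi$ is $\pi$-periodic and jointly real analytic in $\theta$ and the parameters. Its Fourier series $\sum_jc_je^{2ij\theta}$ satisfies $|c_j|\le C_j|c_1|$ for $j\ge2$, where $C_j$ depends only on $j$.*

The reason is that $\phi$ can have only one well. The passage from one well to a coefficient bound is classical (Robertson, 1936). We use the bound twice. The first use, combined with Liouville's theorem, shows that certain mixed moments vanish.

**Proposition 3.11.** *For all $h,k\in F$,*
$$\sum\bar u^2hk=\sum\bar v^2hk=\sum\bar uv\bar hk=0 .$$
*Moreover, $(h,k)\mapsto\operatorname{Re}(\bar uh+\bar vk)$ is injective on $F^2$.*

This injectivity lets us adapt the data to any pair near $(u,v)$. The second use of the bound then gives a gradient inequality for the polarization of $p$,
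$$\omega:=\sum\bar u'^{\,2}v'^{\,2},$$
which we regard as a holomorphic polynomial in $(\bar u',v')\in\bar E\times E$.

**Proposition 3.12.** *There is a constant $C$ such that $|\omega|\le C\|\nabla\omega\|^2$ near $(\bar u,v)$.*

An analytic function satisfying such an inequality is Morse–Bott (Feehan, 2020). We carry out that idea by a direct computation, which determines all remaining entries of $\mathsf T$.

**Proposition 3.13.** *The quartic $p$ is a sum of two squares of Hermitian forms.*

The proofs of Propositions 3.6–3.13 are in Appendix A.2. Propositions 3.9, 3.13 and 3.4 show that (b) implies (c), which completes the proof of Theorem 3.1.

### 3.3 Convergence of gradient descent

The first part of Theorem 3.2 follows from (a) by comparing the iterates with bounded gradient trajectories, as in Josz (2023) and Fougereux et al. (2024). The second part holds because a trap has a neighborhood that small descent steps cannot leave. The details are in Appendix A.3.1.

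Closeness to a Gaussian tensor does not exclude traps, but it does limit their cost.

**Proposition 3.14.** *Suppose that $|p(x)-\|x\|^4|\le\delta\|x\|^4$ on $\mathbb C^n$, with $\delta<1$. For every $y$, every critical point $x$ with positive semidefinite Hessian satisfies*
$$f_y(0)-f_y(x)\ge\Big(\frac{1-\delta}{1+3\delta}\Big)^2\big(f_y(0)-\min f_y\big).$$

The proof is in Appendix A.3.2.

## 4 Examples

We illustrate the criterion with exact computations.

**Polarization measurements.** Let $n=2$ and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Take an orthonormal eigenbasis of each $\sigma_j$, multiplied by $(2w_j)^{1/4}$ with $w_j>0$. The coordinates $\xi_j=x^*\sigma_jx$ identify signals up to phase with $\xi\in\mathbb R^3$, and
$$p(x)=\sum_{j=1}^3w_j(\xi_0^2+\xi_j^2),\qquad \xi_0:=\|x\|^2=\|\xi\| .$$
The standard basis has orthogonal Stokes vectors with $g_j=4w_j$. Hence the landscape is benign for all data exactly when the two smallest weights are equal.

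Measuring one basis twice corresponds to $w=(1,1,2)$. Then $p=5\xi_0^2+\xi_3^2$, and no data create a trap.

Measuring two bases twice corresponds to $w=(1,2,2)$. The two-mode data $y_l=a_l^*(I+\sigma_1/2)a_l$ give
$$f_y=5(\|\xi\|-2)^2+(\xi_1-1)^2+2\xi_2^2+2\xi_3^2 .$$
The minimum is $5/6$, attained at $(11/6,0,0)$. The point $(-3/2,0,0)$ is critical, with Hessian $\operatorname{diag}(12,2/3,2/3)$ and value $15/2$. It is a trap with nine times the optimal loss. For this frame,
$$p=2\sum_{r=0}^2\Big(\xi_0+\tfrac1{\sqrt3}\big(\xi_2\cos\tfrac{2\pi r}3+\xi_3\sin\tfrac{2\pi r}3\big)\Big)^2,$$
so a mixture of three Gaussians can already fail.

**Two masks.** Let $(d_l)$ be a weighted projective 2-design in $\mathbb C^n$, so that $\sum_l|d_l^*x|^4=\|x\|^4$. For any invertible $M_1,M_2$, the frame $(M_1d_l)\cup(M_2d_l)$ satisfies (c) with $B_j=M_jM_j^*$. By Theorem 3.1, every injective frame that is benign for all data has the same tensor as one of these.

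## 5 Conclusion and discussion

For an injective frame, gradient descent on the intensity loss is globally convergent for all data exactly when the fourth moment tensor comes from two Gaussians. This requires quadratically many measurements satisfying exact algebraic relations.

The result has two limitations. First, injectivity cannot be dropped: an orthonormal basis gives a separable loss that is benign for all data, and it violates (c). We do not classify such frames. Second, the necessity proof is qualitative. Proposition 3.14 bounds the cost of a trap from above, and it would be useful to have a lower bound in terms of the distance from $\mathsf T$ to the tensors in (c).

## A Appendix

### A.1 Proof of equivalent formulation results

#### A.1.1 Proof of Proposition 3.4

Let $p=q_1^2+q_2^2$ with $q_j(x)=x^*B_jx$. Averaging $p(x+e^{i\theta}z)-p(x)-p(z)$ over $\theta$ gives
$$2\sum_l|a_l^*x|^2|a_l^*z|^2=\sum_{j=1}^2\big(q_j(x)q_j(z)+|x^*B_jz|^2\big).$$
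Both sides are bilinear in $(xx^*,zz^*)$. So for every Hermitian $X$,
$$2\sum_l(a_l^*Xa_l)^2=\sum_{j=1}^2\big((\operatorname{tr}B_jX)^2+\operatorname{tr}(B_jXB_jX)\big).\tag{A.1}$$
If $B_1,B_2\succ0$, this is positive for $X\ne0$, which proves the second claim.

Now assume only that the frame is injective. Rotating the pair $(B_1,B_2)$ does not change $p$. The numerical range of $B_1+iB_2$ is compact and convex by the Toeplitz–Hausdorff theorem. It omits $0$ because $p>0$ away from the origin. After a rotation we may therefore assume $B_1\succ0$.

In a suitable basis $(e_r)$, not necessarily orthonormal, we then have $B_1=\operatorname{diag}(\cos\vartheta_r)$ and $B_2=\operatorname{diag}(\sin\vartheta_r)$ with $|\vartheta_r|<\pi/2$. For $r\ne s$ and $X=e_re_s^*+e_se_r^*$, the right side of (A.1) equals $2\cos(\vartheta_r-\vartheta_s)$. The left side is positive, because the frame distinguishes $e_r+e_s$ from $e_r-e_s$. Hence the angles lie in an interval of length less than $\pi/2$. A further rotation moves them into $(0,\pi/2)$, so that $B_1,B_2\succ0$. ∎

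#### A.1.2 Proof of Proposition 3.5

With $Y:=\sum_ly_la_la_l^*$, we have $f_y(x)=q_1(x)^2+q_2(x)^2-2x^*Yx+\|y\|^2$. Let $x$ be critical and put $R:=q_1(x)B_1+q_2(x)B_2-Y$. Then $Rx=0$ and
$$f_y(x+w)-f_y(x)=\sum_{j=1}^2\big(2\operatorname{Re}(x^*B_jw)+q_j(w)\big)^2+2w^*Rw .$$
If $R\succeq0$, then $x$ is a global minimizer. Otherwise choose $w_0$ with $w_0^*Rw_0<0$. If $x=0$, then $w_0$ is a direction of negative curvature.

If $x\ne0$, consider $w=\lambda w_0+tx$ with $(\lambda,t)\in\mathbb C\times\mathbb R$. The two equations $\operatorname{Re}(x^*B_jw)=0$ have three real unknowns, so they have a nonzero solution. This solution has $\lambda\ne0$, because $q_1(x)>0$. The quadratic term along $w$ is then $2|\lambda|^2w_0^*Rw_0<0$. ∎

#### A.1.3 Proof of Corollary 3.3

Hermitian matrices form a real space of dimension $n^2$, so Theorem 3.1 and Proposition 3.4 give $m\ge n^2$. For prime $N$, a complete set of mutually unbiased bases provides $N^2+N$ vectors in $\mathbb C^N$ with $p$ proportional to $\|x\|^4$ (Klappenecker and Rötteler, 2005). Projecting them onto $\mathbb C^n\subset\mathbb C^N$ preserves this identity. The resulting frame satisfies (c), and it is injective by Proposition 3.4. The least prime $N\ge n$ is $(1+o(1))n$.

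For the last claim, let $G$ be the Gram matrix of the Stokes vectors of the first two coordinate vectors, and let $\mathsf J=\operatorname{diag}(-1,1,1,1)$. For $x$ in their span, the intensity vector is $\sum_j\xi_js_j$, where $\xi$ ranges over the forward null cone of $\mathsf J$. In these coordinates $p=\xi^TG\xi$, and Hermitian forms in $x$ are linear in $\xi$.

A quadratic form that vanishes on this cone is a multiple of $\mathsf J$. So (c) implies that $G-\lambda\mathsf J$ has rank at most two for some $\lambda$. The discriminant of $\lambda\mapsto\det(G-\lambda\mathsf J)$ then vanishes.

This discriminant is a real polynomial in the frame, and it is not identically zero. Indeed, fix a unit vector $c\in\mathbb R^3$ with $0<c_1<c_2<c_3$. Choose four frame vectors whose Stokes entries are $(1,\pm c_1,\pm c_2,\pm c_3)$ with an even number of minus signs, and let the others vanish. Then $G=4\operatorname{diag}(1,c_1^2,c_2^2,c_3^2)$, and the roots are distinct. Thus almost every frame with $m\ge4n-4$ is injective and violates (c). ∎

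### A.2 Proof of landscape results

#### A.2.1 Proof of Proposition 3.6

A real combination $\sum_j\xi_js_j$ is a Hermitian form in the pair, whose matrix has determinant $\xi_0^2-\xi_1^2-\xi_2^2-\xi_3^2$. If $\xi\ne0$, diagonalizing this matrix writes the combination as $\pm|x|^2$, $\pm(|x|^2+|z|^2)$ or $|x|^2-|z|^2$, with $x,z$ independent. None of these vanishes, by injectivity. So the Gram matrix $G$ of the $s_j$ is positive definite.

Simultaneous diagonalization of $G$ and $\mathsf J=\operatorname{diag}(-1,1,1,1)$ gives a Lorentz transformation that makes $G$ diagonal with ordered spatial entries. After changing signs of columns, we may take it proper and orthochronous. Every such transformation is induced by an element of $SL_2(\mathbb C)$ acting on Hermitian $2\times2$ matrices. This gives a principal pair.

The numbers $-g_0,g_1,g_2,g_3$ are the ordered roots of $\det(G-\lambda\mathsf J)$. They depend continuously on the original pair, and a change of basis $M$ multiplies all of them by $|\det M|^2$. ∎

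#### A.2.2 Proof of Proposition 3.7

We may assume that $x,z$ are independent. Transform them by $SL_2(\mathbb C)$ into a principal pair $(u',v')$, with Stokes vectors $s_j'$ and squared norms $g_j'$. The Lorentz form is preserved, so $2\operatorname{Re}(\bar xz)=\sum_j\xi_js_j'$ with $\xi_1^2+\xi_2^2+\xi_3^2=1+\xi_0^2$. Hence
$$4\|\operatorname{Re}(\bar xz)\|^2\ge g_1'\ge\kappa g_0' .$$
By Cauchy–Schwarz and $g_0=2$,
$$D(x,z)=D(u',v')\le\tfrac14\big(P(u')+P(v')\big)^2=\tfrac14(s_0\cdot s_0')^2\le\tfrac12g_0' .$$
This proves (3.2).

Suppose that a basis $(x,z)$ of $\Lambda$ attains equality, and let $(h,k)\in F^2$ be nonzero. For real $t$, the $P$-Gram matrix of $(x+th,z+tk)$ is that of $(x,z)$ plus $t^2$ times that of $(h,k)$. Its determinant is therefore $D(x,z)+\gamma t^2+O(t^4)$ with $\gamma>0$. Comparing the first and second order terms in (3.2) gives
$$\operatorname{Re}(\bar xz)\cdot\operatorname{Re}(\bar xk+z\bar h)=0,\qquad\|\operatorname{Re}(\bar xk+z\bar h)\|^2+2\operatorname{Re}(\bar xz)\cdot\operatorname{Re}(\bar hk)>0 .$$
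The first relation says that $\operatorname{Re}(\bar xz)\perp W$. Replacing $(h,k)$ by $(-ih,ik)$ multiplies $\bar xk+z\bar h$ by $i$ and $\bar hk$ by $-1$. Adding the two resulting inequalities gives $\|\bar xk+z\bar h\|^2>0$. ∎

#### A.2.3 Proof of Proposition 3.8

Put $x=u+v$ and $z=u-v$. Then
$$|x|^2=s_0+s_1,\qquad|z|^2=s_0-s_1,\qquad\bar xz=s_3-is_2,$$
and $P(x)=P(z)=2$, $P(x,z)=0$. The residual is $r:=|x|^2-y_0=s_1-\kappa s_0$.

We have $s_0\perp W$ by the definition of $F$, and $s_1\perp W$ by Proposition 3.7. So $r$ is orthogonal to $W$, $s_2$ and $s_3$. Also $r\cdot(s_0+s_1)=g_1-\kappa g_0=0$. Therefore $r\cdot\operatorname{Re}(\bar xw)=0$ for all $w\in E$, and $x$ is critical.

First let $w=\lambda z+h$. Applying (3.2) to $(x,w)$ gives
$$\|\operatorname{Re}(\bar xw)\|^2-\kappa s_0\cdot|w|^2\ge0 .\tag{A.2}$$
Next apply it to $(u+tw,v+tw)$ with $t$ real. We have
$$\operatorname{Re}\big(\overline{(u+tw)}(v+tw)\big)=\tfrac12s_1+t\operatorname{Re}(\bar xw)+t^2|w|^2,$$
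$$D(u+tw,v+tw)=D(z,v+tw)=D(z,x/2+th)=1+2t^2P(h).$$
Equality holds in (3.2) at $t=0$, so the second order terms satisfy
$$\|\operatorname{Re}(\bar xw)\|^2+s_1\cdot|w|^2\ge\kappa P(h).\tag{A.3}$$
Twice the sum of (A.2) and (A.3) is the inequality $H(w)\ge2\kappa P(h)$.

If $h=0$, then $\operatorname{Re}(\bar xw)=(\operatorname{Re}\lambda)s_3+(\operatorname{Im}\lambda)s_2$ and $r\cdot|w|^2=-2g_1|\lambda|^2$. This gives the stated formula for $c=0$.

Finally, adding $cx$ to $w=\lambda z+h$ leaves $r\cdot|w|^2$ unchanged, by criticality. It adds $(\operatorname{Re}c)(s_0+s_1)$ to $\operatorname{Re}(\bar xw)$, and these two vectors are orthogonal. So $H$ increases by $4(g_0+g_1)(\operatorname{Re}c)^2$. ∎

#### A.2.4 Proof of Proposition 3.9

Keep $x=u+v$ and $z=u-v$, and suppose $g_1<g_2$. By Proposition 3.8, $H$ is positive definite on a real hyperplane transverse to the phase direction $ix$. For small $\epsilon>0$, the data
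$$y=y_0-\epsilon s_1=\tfrac12(1+\kappa-\epsilon)|x|^2+\tfrac12(1+\kappa+\epsilon)|z|^2$$
are two-mode. The implicit function theorem and phase invariance give a local minimizer of $f_y$ near $x$ that is strict up to phase. Its value is $f_y(x)+O(\epsilon^2)$. Since $f_y(x)-f_y(z)=4\epsilon g_1$, it is a trap.

Suppose instead $g_1=g_3$. Then $\kappa=1/3$, so every principal pair $(u',v')$ has $g_1'=g_2'=g_3'$. Write $|\alpha u'+\beta v'|^2=\sum_j\xi_js_j'$, where $\xi_0=(|\alpha|^2+|\beta|^2)/2$ and $\xi_0^2=\xi_1^2+\xi_2^2+\xi_3^2$. Then $p(\alpha u'+\beta v')=\frac43g_0'\xi_0^2$. So $\sqrt p$ is a Hermitian form on every plane, and the norm $p^{1/4}$ satisfies the parallelogram law. By the Jordan–von Neumann theorem, $\sqrt p$ is a Hermitian form on $E$. ∎

#### A.2.5 Proof of Proposition 3.10

Apply Proposition 3.8 to $(e^{-i\theta}u,e^{i\theta}v)$. The variables $\nu_1,\nu_2$ correspond to real $c,\lambda$, and $g_3>g_1$. So at the base parameters, the function of $\nu$ in (3.4) has zero gradient and positive definite Hessian at $0$.

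By compactness in $\theta$, this function is uniformly strongly convex on a small ball for all nearby parameters, and it has an interior minimizer. The implicit function theorem gives analyticity. The substitution $(\theta,\nu_3)\mapsto(\theta+\pi,-\nu_3)$ changes the sign of the argument of $f_y$, which gives periodicity.

The variables $(\theta,\nu)$ and a global phase are local coordinates on $E=\mathbb Cu'\oplus\mathbb Cv'\oplus F$. So a strict local minimizer of $\phi$ that is not global would give a trap, contrary to (b).

*A nonconstant $\phi$ has one local minimizer per period.* We have
$$|x_\theta|^2=s_0+s_1\cos2\theta-s_2\sin2\theta .\tag{A.4}$$
At the base parameters, the envelope theorem gives
$$(\partial_{b_1}\phi,\partial_{b_2}\phi)(\theta)=-2g_1(\cos2\theta,-\sin2\theta).$$
This map embeds $\mathbb R/\pi\mathbb Z$ in $\mathbb R^2$, so it remains injective on an open neighborhood of the base parameters.

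Suppose that for some parameters in this neighborhood, a nonconstant $\phi$ has distinct local minimizers $\theta_1,\theta_2$, with $\phi(\theta_1)\ge\phi(\theta_2)$. They are strict, by analyticity. By injectivity, some direction $e$ in $(b_1,b_2)$ has $\partial_e\phi(\theta_1)>\partial_e\phi(\theta_2)$. Take a compact interval $I$ about $\theta_1$ on which $\theta_1$ is the only minimizer and $\partial_e\phi>\partial_e\phi(\theta_2)$.

Move $b$ slightly in the direction $e$. The minimum over $I$ is still attained in the interior, and it now exceeds the value at $\theta_2$. This gives a strict local minimizer that is not global, a contradiction.

*The coefficient bound.* We may assume that $\psi(t):=\phi(t/2)$ is nonconstant. After a translation, which preserves each $|c_j|$, we have $\psi'\ge0$ on an arc $[-t_0,t_0]$ and $\psi'\le0$ on its complement. Thus
$$2(\cos t-\cos t_0)\psi'(t)\ge0 .$$
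With $d_j=ijc_j$, this function has Fourier coefficients $d_{j-1}-2d_j\cos t_0+d_{j+1}$. Since it is nonnegative, each coefficient is bounded in modulus by the zeroth one, which is at most $2|c_1|$. Hence $|d_{j+1}|\le2|d_j|+|d_{j-1}|+2|c_1|$, and induction finishes the proof. ∎

#### A.2.6 Proof of Proposition 3.11

Proposition 3.7, applied to the rotated pairs, gives $s_1,s_2\perp W$. We also have $s_0\perp W$. Since $F$ is a complex subspace, it follows that
$$\sum\bar uv\,\bar\xi h=\sum u\bar v\,\bar\xi h=\sum s_0\,\bar\xi h=0\qquad(\xi\in\Lambda,\ h\in F).$$
The first two identities give $\sum|v|^2\bar uh=\sum|u|^2\bar vh=0$. The third then gives $\sum|u|^2\bar uh=\sum|v|^2\bar vh=0$. Therefore
$$\sum\xi_1\bar\xi_2\bar\xi_3h=0\qquad(\xi_1,\xi_2,\xi_3\in\Lambda,\ h\in F).\tag{A.5}$$
In particular, all four $s_j$ are orthogonal to $W$, and the form (3.1) at $(x_\theta,y_0)$ has no cross terms between $\Lambda$ and $F$.

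There is nothing more to prove if $F=0$. Otherwise fix a real basis $e_1,\dots,e_d$ of $F$. Let $H_\theta\succ0$ be the matrix of (3.1) on $F$ at $(x_\theta,y_0)$. Let $J_\theta$ be the real $m\times d$ matrix of $w\mapsto2\operatorname{Re}(\bar x_\theta w)$, and put
$$\Pi_\theta:=J_\theta H_\theta^{-1}J_\theta^T .$$

*Step 1: $\Pi_\theta$ involves only $1$ and $e^{\pm2i\theta}$.* Take $(u',v')=(u,v)$ and the data
$$y(\epsilon^2b,\epsilon h,\epsilon k)=y_0+\epsilon\eta+\epsilon^2\eta'+O(\epsilon^3),$$
where
$$\eta=2(1+\kappa)\operatorname{Re}(\bar uh+\bar vk),\qquad\eta'=(1+\kappa)(|h|^2+|k|^2)+\sum_jb_js_j .$$
Up to a constant, $f_y(x)=f_{y_0}(x)-2(y-y_0)\cdot|x|^2$. The value $f_{y_0}(x_\theta)$ does not depend on $\theta$, the minimizer in (3.4) is $O(\epsilon)$, and $\eta$ is orthogonal to all $s_j$. Minimizing the quadratic terms gives, uniformly in $\theta$,
$$\phi(\theta)=\text{const}(\epsilon)-\epsilon^2\big(\eta^T\Pi_\theta\eta+2\eta'\cdot|x_\theta|^2\big)+O(\epsilon^3).$$
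By (A.4), we can choose $b_1,b_2$ so that the bracket has no $e^{\pm2i\theta}$ terms. Then $c_1=O(\epsilon^3)$, and Proposition 3.10 gives $c_j=O(\epsilon^3)$ for every $j\ge2$. So $\eta^T\Pi_\theta\eta$ has no higher harmonics. The vector $\eta\in W$ is arbitrary and the columns of $J_\theta$ lie in $W$, so the same holds for the symmetric matrix $\Pi_\theta$.

We may thus write $\Pi_\theta=\Pi(e^{i\theta},e^{-i\theta})$, where the entries of $\Pi(\alpha,\beta)$ are homogeneous quadratic polynomials.

*Step 2: the complexification of $J_\theta$ never loses rank.* Let $J(\alpha,\beta)$ have columns
$$(\alpha\bar u+\beta\bar v)e_r+(\beta u+\alpha v)\bar e_r,\qquad r=1,\dots,d,$$
so that $J_\theta=J(e^{i\theta},e^{-i\theta})$. We claim that it has rank $d$ for every nonzero $(\alpha,\beta)\in\mathbb C^2$.

If $|\alpha|=|\beta|$, it is a nonzero multiple of some $J_\theta$, which is injective by (3.2). Otherwise, multiply $(\alpha,\beta)$ by a phase so that $\alpha\beta\in i\mathbb R$. The vectors $x=\bar\alpha u+\bar\beta v$ and $z=\beta u+\alpha v$ form a basis of $\Lambda$, and
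$$\bar xz=\alpha\beta s_0+\alpha^2\bar uv+\beta^2u\bar v .$$
Using $g_1=g_2=2\kappa$ and $\alpha^2\beta^2=-|\alpha\beta|^2$, we obtain
$$2\|\operatorname{Re}(\bar xz)\|^2=\kappa|\alpha^2+\bar\beta^2|^2=\kappa(|\alpha|^2-|\beta|^2)^2=\kappa D(x,z).$$
So equality holds in (3.2). For nonzero $\zeta\in\mathbb C^d$, the vectors $k=\sum_r\zeta_re_r$ and $h=\sum_r\bar\zeta_re_r$ are not both zero. Proposition 3.7 gives $J(\alpha,\beta)\zeta=\bar xk+z\bar h\ne0$.

*Step 3: $H_\theta$ is constant.* For each set $I$ of $d$ rows with $\det J_I\not\equiv0$, the matrix $J_I^{-1}\Pi_{II}J_I^{-T}$ is rational and homogeneous of degree zero in $(\alpha,\beta)$. It is therefore a rational function on the Riemann sphere. It equals $H_\theta^{-1}$ at $\alpha/\beta=e^{2i\theta}$ with finitely many exceptions, so it does not depend on $I$. By Step 2, some $J_I$ is invertible at each point of the sphere. The function thus has no poles, and it is constant.

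*Conclusion.* For $h\in F$, the form (3.1) at $(x_\theta,y_0)$ equals
$$\sum\big((4|x_\theta|^2-2y_0)|h|^2+\bar x_\theta^2h^2+x_\theta^2\bar h^2\big).$$
Its $e^{2i\theta}$ coefficient is $\sum(4\bar uv|h|^2+\bar u^2h^2+v^2\bar h^2)$, and this vanishes by Step 3. Replacing $h$ by $e^{it}h$ shows that the three sums vanish separately. Polarization gives the stated identities.

Finally, let $(h,k)\ne0$ and $\chi=\bar uh+v\bar k$. Then $\chi\ne0$ by Proposition 3.7, and $\sum\chi^2=0$ by the identities just proved. Hence
$$2\|\operatorname{Re}(\bar uh+\bar vk)\|^2=2\|\operatorname{Re}\chi\|^2=\|\chi\|^2>0 .\qquad∎$$

#### A.2.7 Proof of Proposition 3.12

For $(u',v')$ near $(u,v)$, put $x_\theta'=e^{-i\theta}u'+e^{i\theta}v'$ and $\rho=|u'|^2+|v'|^2-y$. Expanding gives
$$f_y(x_\theta')=\text{const}+4\operatorname{Re}\Big(e^{2i\theta}\sum\rho\bar u'v'\Big)+2\operatorname{Re}(e^{4i\theta}\omega),\tag{A.6}$$
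$$(|x_\theta'|^2-y)x_\theta'=e^{-i\theta}(\rho+|v'|^2)u'+e^{i\theta}(\rho+|u'|^2)v'+e^{3i\theta}\bar u'v'^2+e^{-3i\theta}u'^2\bar v' .\tag{A.7}$$
We choose $y=y(b,h,k)$ so that
$$\begin{aligned}&\textstyle\sum\rho\bar u'v'=0,\\&\textstyle\sum(\rho+|v'|^2)u'\bar w=0&&\text{for }w\in\{u'\}\cup F,\\&\textstyle\sum(\rho+|u'|^2)v'\bar w=0&&\text{for }w\in\{v'\}\cup F.\end{aligned}\tag{A.8}$$
The equations for $w=u'$ and $w=v'$ are real. So (A.8) consists of $4n-4$ real equations in the $4n-4$ real unknowns $(b,h,k)$. They hold at the base parameters, because there $\rho=-\kappa s_0$ and every $x_\theta$ is critical.

Let $(\dot b,\dot h,\dot k)$ lie in the kernel of their Jacobian at the base parameters. The corresponding variation of the data is
$$\dot y=\sum_j\dot b_js_j+2(1+\kappa)\operatorname{Re}(\bar u\dot h+\bar v\dot k).$$
The linearized equations say that $\dot y$ is orthogonal to $s_1$, $s_2$, $|u|^2$, $|v|^2$ and $W$. Hence $\dot y=0$. By (A.5) and Proposition 3.11, $(\dot b,\dot h,\dot k)=0$. The implicit function theorem now gives a small solution of (A.8) for every nearby $(u',v')$.

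Put $\Delta=\|\nabla\omega\|$. The derivatives of $\omega$ are the functionals $\bar w\mapsto2\sum\bar u'v'^2\bar w$ and $w\mapsto2\sum\bar u'^2v'w$. So the last two terms of (A.7), summed against $\bar w$ for a unit vector $w\in E$, are $O(\Delta)$. The same holds for the first two terms, since by (A.8) their only possibly nonzero pairings with $u'$, $v'$ and $F$ are
$$\sum(\rho+|v'|^2)u'\bar v'=\overline{\sum\bar u'v'^2\bar v'},\qquad\sum(\rho+|u'|^2)v'\bar u'=\sum\bar u'^2v'u' .$$
Thus $\nabla f_y(x_\theta')=O(\Delta)$. Strong convexity in (3.4) gives $\phi(\theta)=f_y(x_\theta')+O(\Delta^2)$, uniformly in $\theta$ and the parameters. By (A.6) and (A.8), $c_1=O(\Delta^2)$ and $c_2=\omega+O(\Delta^2)$. Proposition 3.10 yields $\omega=O(\Delta^2)$. ∎

#### A.2.8 Proof of Proposition 3.13

Since $(u,v)$ is principal and $g_1=g_2$,
$$\sum|u|^4=\sum|v|^4=\tfrac12(g_1+g_3),\qquad\sum|u|^2|v|^2=\tfrac12g_1,$$
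$$\sum\bar u^2v^2=\sum|u|^2\bar uv=\sum|v|^2\bar uv=0 .$$
Because $g_3>g_1>0$, the matrix
$$\Gamma:=\begin{pmatrix}(g_1+g_3)/2&g_1\\g_1&(g_1+g_3)/2\end{pmatrix}$$
is positive definite.

Take $u'=u+\bar\tau_2v+h$ and $v'=v+\tau_1u+k$, with $\tau\in\mathbb C^2$ and $h,k\in F$. Expand $\omega$ using the moments above, (A.5) and Proposition 3.11. The result is the exact identity
$$\omega=\tau^T\Gamma\tau+2\tau^TL+N,$$
where
$$L=\begin{pmatrix}\sum(2|u|^2\bar hk+uv\bar h^2+u\bar h^2k)\\[2pt]\sum(2|v|^2\bar hk+\bar u\bar vk^2+\bar v\bar hk^2)\end{pmatrix},\qquad N=\sum(2\bar u\bar hk^2+2v\bar h^2k+\bar h^2k^2).$$
At $\tau=-\Gamma^{-1}L$, the value of $\omega$ is
$$\Psi(\bar h,k):=N-L^T\Gamma^{-1}L .$$
This polynomial has no terms of degree less than three.

*We claim that $\Psi\equiv0$.* At $\tau=-\Gamma^{-1}L$, the derivatives of $\omega$ in $\tau$ vanish, and its derivatives in $(\bar h,k)$ are those of $\Psi$. By homogeneity, its derivatives along $(\bar u',0)$ and $(0,v')$ both equal $2\Psi$. These directions span $\bar E\times E$, uniformly for small $(h,k)$. Proposition 3.12 therefore gives
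$$|\Psi|\le C'\big(|\Psi|+\|\nabla\Psi\|\big)^2$$
near $0$. Suppose that the lowest nonzero homogeneous part of $\Psi$ has degree $r\ge3$. Along a ray on which this part does not vanish, we would get $\epsilon^r=O(\epsilon^{2r-2})$ as $\epsilon\to0$. This is impossible, which proves the claim.

The cubic part of $\Psi$ has two terms of different bidegrees, so
$$\sum\bar u\bar hk^2=\sum v\bar h^2k=0\qquad(h,k\in F).$$
Conjugating and exchanging $h$ and $k$ shows that the cubic terms of $L$ vanish as well. Setting $h=0$ in $\Psi$ gives $(\Gamma^{-1})_{22}\big(\sum\bar u\bar vk^2\big)^2=0$, so $\sum\bar u\bar vk^2=0$ for all $k\in F$. Setting $k=h$ now gives
$$\sum|h|^4=Q(h)^T\Gamma^{-1}Q(h),\qquad Q(h):=2\begin{pmatrix}\sum|u|^2|h|^2\\ \sum|v|^2|h|^2\end{pmatrix}.$$

Finally, let $x=\alpha u+\beta v+h$ and $\mu=(|\alpha|^2,|\beta|^2)^T$. In the expansion of $\sum|x|^4$, the terms of degree one and three in $h$ vanish by the identities above. The terms of degree two add up to $2\mu^TQ(h)$. Hence
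$$p(x)=\mu^T\Gamma\mu+2\mu^TQ(h)+Q(h)^T\Gamma^{-1}Q(h)=\big\|\Gamma^{1/2}\mu+\Gamma^{-1/2}Q(h)\big\|^2 .$$
The two coordinates of the last vector are Hermitian forms in $x$. ∎

### A.3 Proof of convergence results

#### A.3.1 Proof of Theorem 3.2

Write $f=f_y$. We use three known facts.

- A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz's theorem).
- Let a $C^1$ self-map of Euclidean space have an everywhere invertible differential. Then the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).
- Let $f$ be real analytic and let $(x_k)$ be bounded. Suppose that $f(x_k)-f(x_{k+1})\ge\sigma\|\nabla f(x_k)\|\|x_{k+1}-x_k\|$ for some $\sigma>0$, and that $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges (Absil et al., 2005).

*Part 1.* The function $f$ is coercive, so its gradient trajectories are bounded and converge. The time-one map of the flow has an invertible differential, equal to $e^{-\nabla^2f}$ at a critical point. By (a) and the second fact, the trajectory from almost every $x_0$ converges to a global minimizer. Fix such an $x_0$.

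A polynomial has finitely many critical values. Choose $\gamma>\min f$ below all the other critical values. The trajectory enters $\{f<\gamma\}$ in finite time.

For small $\bar\alpha$, the descent lemma keeps the iterates in the compact set $\{f\le f(x_0)\}$ and gives
$$f(x_k)-f(x_{k+1})\ge\tfrac12\alpha_k\|\nabla f(x_k)\|^2 .$$
Euler's method converges on bounded time intervals, and $\sum_k\alpha_k=\infty$. So after decreasing $\bar\alpha$, some iterate has $f(x_k)<\gamma$. By the third fact the iterates converge, and the limit is critical because $\sum_k\alpha_k=\infty$. Its value is below $\gamma$, so it is a global minimizer.

*Part 2.* By Theorem 3.1, some two-mode $y$ has a trap $x$. Let $d$ be the distance to its phase orbit. Choose $r>0$ such that $f>f(x)$ on $\{0<d\le2r\}$. Let $\gamma>f(x)$ be the minimum of $f$ on $\{r\le d\le2r\}$, and put $U=\{d<r,\ f<\gamma\}$.

For small $\bar\alpha$, a step from $U$ has length at most $r$ and does not increase $f$. It therefore ends in $U$. On $U$ we have $f\ge f(x)>\min f$. ∎

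#### A.3.2 Proof of Proposition 3.14

Write $p(x)=\|x\|^4+e(x,x,x,x)$, with $e$ a symmetric real four-linear form. The operator norm of such a form equals the maximum of its modulus on the diagonal of the unit sphere (Banach, 1938). So $e$ has norm at most $\delta$.

Let $\lambda$ be the largest eigenvalue of $Y=\sum_ly_la_la_l^*$. Choose a corresponding unit eigenvector $w$ with $\operatorname{Re}(x^*w)=0$. The Hessian condition along $w$ reads
$$2\|x\|^2+6e(x,x,w,w)-2\lambda\ge0 .$$
Hence $\lambda_+:=\max(\lambda,0)\le(1+3\delta)\|x\|^2$.

Criticality along $x$ gives $p(x)=x^*Yx$, so
$$f_y(0)-f_y(x)=p(x)\ge(1-\delta)\|x\|^4 .$$
For every $z$, we also have
$$f_y(0)-f_y(z)\le2\lambda_+\|z\|^2-(1-\delta)\|z\|^4\le\frac{\lambda_+^2}{1-\delta}.$$
Combining these three bounds proves the claim. ∎
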